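\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ff}{\varphi}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title[$S$-transform with one centered factor]{The $S$-transform of a free product with one centered factor: a proof from the definition of freeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Raj Rao and Speicher proved that $S_{xy}=S_xS_y$, as formal series in $\sqrt z$, for free random variables with $\ff(x)=0$, $\ff(x^2)\neq0$ and $\ff(y)\neq0$. We derive their theorem from the definition of freeness, a one-line identity and a geometric series. The argument is a formal version of Haagerup's resolvent method and needs no cumulants, Fock space or estimates.
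\end{abstract}
\maketitle

\section{Introduction}

The moments of a product of two free random variables are determined by those of the factors, and Voiculescu's formula $S_{xy}=S_xS_y$ \cite{V} is the standard way to compute them. It was first proved for factors with non-zero means, which leaves out so basic an example as the limit of a Wigner matrix times an independent Wishart matrix. Raj Rao and Speicher \cite[Theorem 2.5]{RS} showed that the formula persists when $\ff(x)=0$, $\ff(x^2)\neq0$ and $\ff(y)\neq0$, provided that $S_x$ is read as a series in $\sqrt z$. Their proof rests on the theory of free cumulants. Here we prove the same theorem, in the same purely algebraic generality, using nothing about freeness except its definition. We write the resolvent of $xy$ as a sum of alternating words in two centered elements, so that only the empty word contributes to its expectation. This device is due to Haagerup \cite[Section 3]{H}, who used it in Banach algebras to reprove Voiculescu's formula. Our contribution is a formal version, in which the algebra takes one line, convergence is a count of powers of $\sqrt z$, and a centered factor requires no extra argument.

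\section{Main result: one factor is centered}

Let $\cA$ be a unital complex algebra and $\ff:\cA\to\CC$ a linear functional with $\ff(1)=1$. We assume neither positivity nor traciality. An element $c$ is \emph{centered} if $\ff(c)=0$. Two elements $x,y$ are \emph{free} if
\begin{equation}\label{eq:free}
\ff(c_1c_2\cdots c_n)=0
\end{equation}
whenever $n\geq1$ and the $c_i$ are centered and are alternately polynomials in $x$ and polynomials in $y$, beginning with either kind. The moment series of $x$ is
$$\psi_x(t)=\sum_{n\geq1}\ff(x^n)t^n .$$
All series are formal, and the \emph{order} of a series is the least exponent that has a non-zero coefficient.

\begin{definition}
If $\ff(y)\neq0$, let $\chi_y$ be the compositional inverse of $\psi_y$. The \emph{$S$-transform} of $y$ is $S_y=\frac{1+z}{z}\,\chi_y(z)$.
\end{definition}

\begin{theorem}[Voiculescu \cite{V}]\label{thm:V}
For free $x,y$ with non-zero means, $S_{xy}=S_xS_y$.
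\end{theorem}

We shall not use this theorem; it will come out of the same proof as the main result.

To define the $S$-transform of a centered element, take a formal variable $s$ and put $z=s^2$. Let $\psi$ be a complex power series without constant term. By an \emph{inverse} of $\psi$ we now mean a series $\chi\in s\,\CC[[s]]$ with $\psi(\chi)=z$. The following fact, which underlies the definition in \cite{RS}, has a short proof.

\begin{proposition}\label{prop:inv}
If $\psi$ has an inverse of order one in $s$, then $\psi$ has order two. If $\psi$ has order two, then it has exactly two inverses; they have order one and are exchanged by $s\mapsto-s$.
\end{proposition}

\begin{proof}
Orders multiply under composition, which gives the first claim. For the second, use the binomial series to write $\psi=f^2$ with $f$ of order one, and let $g$ be the compositional inverse of $f$. Then $\psi(\chi)=s^2$ means $f(\chi)=\pm s$, that is, $\chi=g(\pm s)$.
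\end{proof}

\begin{definition}[\cite{RS}]
If $\ff(x)=0$ and $\ff(x^2)\neq0$, let $\chi_x,\tilde\chi_x$ be the two inverses of $\psi_x$. The two \emph{$S$-transforms} of $x$ are
$$S_x=\frac{1+z}{z}\,\chi_x\qquad\text{and}\qquad \tilde S_x=\frac{1+z}{z}\,\tilde\chi_x .$$
\end{definition}

Either one determines all moments of $x$, since $\psi_x$ is the square of the compositional inverse of $s\mapsto\chi_x(s)$, and likewise for $\tilde\chi_x$.

\begin{theorem}[Raj Rao and Speicher \cite{RS}]\label{thm:main}
Suppose that $x,y$ are free, with $\ff(x)=0$, $\ff(x^2)\neq0$ and $\ff(y)\neq0$. Then $\ff(xy)=0$, $\ff((xy)^2)\neq0$, and the two $S$-transforms of $xy$ are $S_xS_y$ and $\tilde S_xS_y$.
\end{theorem}

Before the proof, we compare it with earlier ones. The proof in \cite{RS} adapts the combinatorial approach of Nica and Speicher \cite{NS}. It uses the moment-cumulant formula and the vanishing of mixed cumulants to obtain a system of functional equations involving two auxiliary mixed moment series, and then solves this system. The same scheme is followed by Arizmendi \cite{Ar} when several moments vanish, and by Speicher \cite{S} for operator-valued variables with invertible means. Arizmendi, Hasebe and Kitagawa \cite{AHK} use analytic subordination. They need no moments, but one factor must be selfadjoint and the other positive.

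Closest to our argument is Haagerup's Banach algebra proof of Theorem \ref{thm:V} \cite[Section 3]{H}; see \cite{Aa,L} for developments of his method. Identity \eqref{eq:key} below is a form of his factorization through centered resolvents, and the idea behind it is his. The analytic setting involves norm estimates and the inversion of analytic functions, and it yields explicit domains of validity, which we do not seek. Working formally removes these steps. It also shows that the method does not need both means to be non-zero: all it needs is that the series $ab/z$ below has no constant term.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work in $\cA[[s]]$ and apply $\ff$ coefficientwise. Rule \eqref{eq:free} remains valid for centered series whose coefficients are polynomials in $x$, respectively $y$, because every coefficient of a centered series is centered.

Put
$$u=\chi_x(s),\qquad v=\chi_y(z),\qquad w=\frac{1+z}{z}\,uv .$$
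These scalar series have orders $1$, $2$ and $1$ in $s$, and $S_xS_y=\frac{1+z}{z}\,w$. We show that $\psi_{xy}(w)=z$.

The series $X=\sum_{n\geq1}(ux)^n$ and $Y=\sum_{n\geq1}(vy)^n$ both have expectation $z$, so
$$a=X-z\qquad\text{and}\qquad b=Y-z$$
are centered. From $(1+X)ux=X$ and $vy(1+Y)=Y$ we get
\begin{equation}\label{eq:key}
(1+X)(1-wxy)(1+Y)=1+X+Y-\frac{XY}{z}=1+z-\frac{ab}{z}.
\end{equation}
As $s$ divides $a$ and $z$ divides $b$, the quotient $ab/z$ is a power series in $s$ without constant term. We may therefore invert \eqref{eq:key} by a geometric series:
\begin{align*}
(1-wxy)^{-1}&=(1+Y)\Bigl(1+z-\frac{ab}{z}\Bigr)^{-1}(1+X)\\
&=\sum_{n\geq0}\frac{(1+z+b)\,(ab)^n\,(1+z+a)}{z^n(1+z)^{n+1}} .
\end{align*}
The words $(ab)^n$, $b(ab)^n$, $(ab)^na$ and $b(ab)^na$ that occur here all alternate. By \eqref{eq:free}, only the empty word has non-zero expectation, and its coefficient is $1+z$. Applying $\ff$ gives $1+\psi_{xy}(w)=1+z$, as claimed.

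By Proposition \ref{prop:inv}, $\psi_{xy}$ has order two and its inverses are $w(s)$ and $w(-s)$. So the $S$-transforms of $xy$ are $S_xS_y$ and its image under $s\mapsto-s$, which is $\tilde S_xS_y$.
\end{proof}

The exponent in $z=s^2$ played no special role. Suppose that $\ff(y)\neq0$ and that $\psi_x$ has any finite order $k\geq1$, and put $z=s^k$. Writing $\psi_x=f^k$ in the proof of Proposition \ref{prop:inv} gives exactly $k$ inverses, permuted by $s\mapsto\zeta s$ with $\zeta^k=1$. Now $u,v,w$ have orders $1,k,1$, and the proof that $\psi_{xy}(w)=z$ is unchanged. Hence $\psi_{xy}$ has order $k$, and the $k$ $S$-transforms of $xy$ are those of $x$ multiplied by $S_y$. For $k=1$ this is Theorem \ref{thm:V}, and for $k\geq3$ it is the extension in \cite[Section 7]{Ar}.

\section{Case where both factors are centered}

As observed in \cite{RS}, the hypothesis $\ff(y)\neq0$ cannot be dropped. If $x$ and $y$ are free and both centered, then \eqref{eq:free} gives $\psi_{xy}=0$, so $xy$ has no $S$-transform.

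Our proof shows where the failure occurs. Suppose that both second moments are non-zero, and choose inverses $u=u_1s+\cdots$ of $\psi_x$ and $v=v_1s+\cdots$ of $\psi_y$, with $z=s^2$. Identity \eqref{eq:key} still holds. However, $w$ now has the non-zero constant term $u_1v_1$, and $ab/z$ has constant term $u_1v_1xy$. Thus neither $\psi_{xy}(w)$ nor the geometric series in $ab/z$ is a legitimate formal substitution.

\section{Two examples}

We recover by hand the two algebraic equations computed in \cite[Section 4]{RS}. Write $M_x=1+\psi_x$. Let $y$ be a free Poisson variable, so that $M_y=1+tM_y^2$ and $\chi_y=z/(1+z)^2$. Let $x$ be free from $y$, with $\ff(x)=0$ and $\ff(x^2)\neq0$. In the notation of the proof we have $u=(1+z)w$ and $\psi_{xy}(w)=z=\psi_x(u)$. Since $w$ has order one, we may take $t=w$ as the variable. The series $M=M_{xy}(t)$ then satisfies
\begin{equation}\label{eq:ex}
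M=M_x(tM).
\end{equation}

If $x$ is a standard semicircular variable, then $M_x=1+t^2M_x^2$, and \eqref{eq:ex} becomes
$$M=1+t^2M^4 .$$

If $x+1$ is a free Poisson variable, then $(1+t)M_x(t)=M_y\bigl(t/(1+t)\bigr)$. Hence $(1+t)M_x=1+t(1+t)M_x^2$, and \eqref{eq:ex} becomes
$$t^2M^4+tM^3-tM^2-M+1=0 .$$

In terms of the Cauchy transform $tM$ at the point $1/t$, these are the two equations of \cite{RS}.

\end{document}
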